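# UNIFORMITY IN $P$ WHEN $P$ DEPENDS ON THE PAST

Claude

*Autonomous unpublished manuscript*

## A Donsker theorem for conditionally centered empirical processes under entropy and information conditions

*AMS Subject Classifications:* Primary 60F17, 60G42; Secondary 60B12, 60E15, 62G30.

*Key Words and Phrases:* adaptive sampling, empirical process, information density, martingale, maximal inequality, uniform entropy, uniformity, weak approximation

## ABSTRACT

Sheehy and Wellner (1988) obtained a uniform in $P$ Gaussian approximation for the sequential empirical process of iid observations. Their hypotheses were Pollard's entropy condition and a uniformly square integrable envelope. We extend this theorem to observations $X_i$ whose conditional law $P_i$ depends on the past, with each observation centered at $P_i$.

We assume that $P_i$ has a density $h_i$ with respect to a nonrandom probability measure, that the envelope has bounded second moments under these measures, and that the tails of $\log h_i(X_i)$ satisfy an integral condition. For bounded classes, a uniformly bounded moment of order $1+\delta$ of $\log_+h_i(X_i)$ suffices. The process is then uniformly asymptotically equicontinuous. If the averaged conditional covariances also converge uniformly, it is uniformly approximated by partial sums of iid Gaussian processes. The entropy condition is unchanged, and no mixing or bracketing is assumed.

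As a condition on tails, the integral condition is optimal. Every tail bound which violates it admits a stationary ergodic counterexample, already for the half-lines in $R$.

**Outline**

0. Introduction
1. Uniform limit theorems
   - a. A maximal inequality
   - b. Uniform Donsker theorems
   - c. Sharpness of the information condition
2. Examples
3. Proofs for section 1

References

## 0. Introduction.

The entropy condition of Pollard (1982) does not refer to the law of the observations. Sheehy and Wellner (1988, theorem 1.3) used this to approximate the sequential empirical process by Gaussian partial sums, uniformly over any family $\mathbf P$ on which the envelope is uniformly square integrable. The iid theory was carried further by Giné and Zinn (1991), Sheehy and Wellner (1992), and Rudelson and Vershynin (2006). Independent observations with different laws are treated in van der Vaart and Wellner (1996, section 2.11).

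In a sequential experiment or a time series, the law $P_i$ of the next observation depends on what has already been seen. The natural counterpart of the empirical process is then the martingale
$$M_n=\sum_{i=1}^n(\delta_{X_i}-P_i).$$
We consider two questions.

**I. (Dependence).** Does the uniform approximation hold for $M_n$ under the same entropy condition?

**II. (Sharpness).** How much dependence can be allowed?

Some restriction is needed, since $\|M_n\|$ can be of order $n$ even for half-lines; see Rakhlin, Sridharan, and Tewari (2015). Earlier work avoids this in several ways.

- Nishiyama (2000) uses conditions of bracketing type.
- Levental (1989) and Bae, Jun, and Levental (2010) require the conditional $L_2$ distances to be dominated by a multiple of a reference metric.
- Rakhlin, Sridharan, and Tewari (2015) and Block, Dagan, and Rakhlin (2021) use sequential entropies. Their conditions exclude the half-lines.
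- Arcones and Yu (1994) treat the unconditionally centered process under mixing rates.

Closest to our setting is work on smoothed online learning by Haghtalab, Roughgarden, and Shetty (2021), Block, Dagan, Golowich, and Rakhlin (2022), and Block and Polyanskiy (2023). There $P_i$ has a bounded density, or a bounded divergence, with respect to a fixed measure. The resulting bounds exceed $\sqrt n$ by factors growing with $n$, so they do not yield tightness.

Section 1 answers both questions in terms of the information density $\log h_i(X_i)$, where $h_i$ is the density of $P_i$ with respect to a nonrandom measure. Theorem 1.1 shows that conditional densities bounded by $\kappa$ cost only a factor $(\log e\kappa)^{1/2}$ in the classical maximal inequality, with no further factor depending on $n$. Summing over the size of the density gives equicontinuity (theorem 1.2) and the uniform weak approximation (theorem 1.3). The theorem of Sheehy and Wellner is the iid case, where the information density is zero. Theorem 1.4 shows that our tail condition cannot be weakened.

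Section 2 contains examples, and the proofs are in section 3.

## 1. Uniform limit theorems

Let $\mathbf F$ be a class of measurable functions on $(A,\mathcal A)$ with a finite measurable envelope $F$. We assume throughout that $\mathbf F$ is permissible (Pollard (1984), appendix C) and that probability spaces are complete. Write $\|x\|_{\mathbf F}=\sup_{f\in\mathbf F}|x(f)|$. The letters $C,c$ denote positive absolute constants which may change from line to line.

**Definition 1.1.** For $\delta>0$, let $e^{H(\delta)}$ be the supremum of the numbers $m$ for which there are $f_1,\dots,f_m\in\mathbf F$ and a finitely supported probability measure $Q$ with
$$Q(f_a-f_b)^2>\delta^2\,QF^2\qquad\text{for all }a\ne b.$$
Put $J=1+\int_0^1H(\delta)^{1/2}\,d\delta$.

Pollard's condition is $J<\infty$. By the law of large numbers, the bound $m\le e^{H(\delta)}$ extends to every $Q$ with $QF^2<\infty$.

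**Definition 1.2.** A *model* consists of

- a probability space $\Omega$ with a filtration $(\mathcal B_i)_{i\ge0}$ and adapted $A$-valued variables $X_1,X_2,\dots$;
- nonrandom probability measures $\mu_i$ on $A$;
- $\mathcal B_{i-1}\otimes\mathcal A$-measurable densities $h_i$ such that $P_i=h_i\mu_i$ is the conditional law of $X_i$ given $\mathcal B_{i-1}$.

We write
$$\iota_i=\log h_i(X_i),\qquad \bar\mu_n=\frac1n\sum_{i\le n}\mu_i,\qquad M_m(f)=\sum_{i\le m}\{f(X_i)-P_if\}.$$

When $\mu_i$ is the marginal law of $X_i$, the mean of $\iota_i$ is the mutual information between $X_i$ and the past. Other choices of $\mu_i$ are allowed.

### A maximal inequality

For sets $D_i\in\mathcal B_{i-1}\otimes\mathcal A$, regarded as predictable subsets of $A$, let
$$M^D_m(f)=\sum_{i\le m}(\delta_{X_i}-P_i)(f1_{D_i}).$$
Put $\psi(V,W)=V\log(e+W/V)$, with $\psi(0,W)=0$. This function is concave, homogeneous of degree one, and nondecreasing in each argument.

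**Theorem 1.1.** *Suppose that $J<\infty$ and that $h_i\le\kappa$ on $D_i$ for $i\le n$, where $\kappa\ge1$. Let*
$$V=\sum_{i\le n}E\,(F^21_{D_i})(X_i),\qquad W=\kappa\sum_{i\le n}\mu_iF^2<\infty .$$
*Then*
$$E\max_{m\le n}\|M_m^D\|_{\mathbf F}\le C\,J\,\psi(V,W)^{1/2}.\tag{1}$$

In particular, if $F=1$ and $h_i\le\kappa$ everywhere, then
$$E\max_{m\le n}\|M_m\|_{\mathbf F}\le C\,J\,(n\log e\kappa)^{1/2}.\tag{2}$$
Example 4 shows that the dependence on $\kappa$ is of the right order.

### Uniform Donsker theorems

Let $\mathcal M$ be a collection of models. The measures $\mu_i$ may vary with the model. Define
$$R(s)=\sup_{\mathcal M}\ \sup_{n\ge1}\ \frac1n\sum_{i\le n}E\,F^2(X_i)1\{\iota_i>s^2\},\qquad s\ge0 .$$

**Theorem 1.2.** *Suppose that:*

(i) *$J<\infty$.*

(ii) *$\sup_{\mathcal M}\sup_n\bar\mu_nF^2<\infty$, and*
$$\sup_{\mathcal M}\sup_n\frac1n\sum_{i\le n}E\,F^2(X_i)1\{F(X_i)>B\}\to0\qquad\text{as }B\to\infty .$$

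(iii) *$\int_0^\infty R(s)^{1/2}\,ds<\infty$.*

*Then*
$$\sup_{\mathcal M}\sup_n\ n^{-1/2}E\max_{m\le n}\|M_m\|_{\mathbf F}<\infty\tag{3}$$
*and*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup_{\mathcal M}\ n^{-1/2}E\max_{m\le n}\ \sup_{\bar\mu_n(f-g)^2<\delta^2}|M_m(f)-M_m(g)|=0.\tag{4}$$

To identify the Gaussian limit we add the usual condition on conditional covariances. The next theorem is our main result.

**Theorem 1.3.** *Suppose that (i)–(iii) hold, and that:*

(iv) *For each model there is a nonrandom function $K$ on $\mathbf F\times\mathbf F$ such that*
$$\sup_{\mathcal M}\ \sup_{f,g\in\mathbf F}\ E\Big|\frac1n\sum_{i\le n}\mathrm{Cov}_{P_i}(f,g)-K(f,g)\Big|\to0\qquad\text{as }n\to\infty.$$

*Let $\tau^2(f,g)=K(f,f)-2K(f,g)+K(g,g)$. For each model one can define on $\Omega\times[0,1]$ iid centered Gaussian processes $Z_1,Z_2,\dots$ with covariance $K$ and bounded, uniformly $\tau$-continuous paths, such that*
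$$\sup_{\mathcal M}E\|Z_1\|_{\mathbf F}<\infty,\qquad \lim_{\delta\to0}\sup_{\mathcal M}E\sup_{\tau(f,g)<\delta}|Z_1(f)-Z_1(g)|=0,\tag{5}$$
*and, for every $\varepsilon>0$,*
$$\sup_{\mathcal M}\ {\Pr}^*\Big\{n^{-1/2}\max_{m\le n}\Big\|\sum_{i\le m}(\delta_{X_i}-P_i-Z_i)\Big\|_{\mathbf F}>\varepsilon\Big\}\to0\qquad\text{as }n\to\infty.\tag{6}$$

For a two-sided stationary sequence with values in a standard Borel space, we take $\mathcal B_i=\sigma(X_l:l\le i)$, a single measure $\mu_i=\mu$, and stationary versions of the $h_i$.

**Corollary 1.1.** *Suppose that such a sequence is ergodic and that its conditional laws are absolutely continuous with respect to $\mu$. Suppose also that $J<\infty$, $\mu F^2<\infty$, and*
$$E\,F^2(X_1)(1+\iota_1^+)^{1+\delta}<\infty\qquad\text{for some }\delta>0.$$
*Then (5) and (6) hold with $K(f,g)=E\,\mathrm{Cov}_{P_1}(f,g)$.*

### Sharpness of the information condition

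Suppose that $F=1$ and that $\Pr(\iota_i>y)\le G(y)$ for all $i$ and all $y\ge1$. Then (iii) holds whenever $\int_0^\infty G(s^2)^{1/2}ds<\infty$. No other tail bounds are sufficient.

**Theorem 1.4.** *Let $G:[0,\infty)\to[0,1]$ be nonincreasing, with*
$$\int_0^\infty G(s^2)^{1/2}\,ds=\infty.$$
*Let $\mathbf F=\{1_{(-\infty,\theta]}:\theta\in R\}$ and $F=1$. There are a stationary ergodic real sequence and a probability measure $\mu$ dominating its conditional laws such that (i), (ii), and (iv) hold and*
$$\Pr(\iota_1>y)\le G(y)\qquad\text{for all }y\ge1,$$
*but $n^{-1/2}\max_{m\le n}\|M_m\|_{\mathbf F}$ is not bounded in probability.*

The choice $G(y)=1/\{(e+y)\log^2(e+y)\}$ gives $E\iota_1^+<\infty$. Thus corollary 1.1 is false for $\delta=0$. In particular, finite mutual information between the present and the past is not enough.

### Remarks and discussion

1. The theorems concern the conditionally centered process. The ordinary empirical process differs from it by $\sum_i(P_i-EP_i)$, which our hypotheses do not control. Also, theorem 1.4 shows that (iii) is optimal among tail conditions. We do not claim that it is necessary for each individual model and class.

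2. The proof of theorem 1.1 first places the observations inside a larger independent sample. This idea is due to Haghtalab, Roughgarden, and Shetty (2021); see also Block, Dagan, Golowich, and Rakhlin (2022). We combine it with sequential symmetrization as in Rakhlin, Sridharan, and Tewari (2015).

3. Covering the class on the larger sample in the supremum norm loses logarithms of $n$. Even approximate covers of partial binary classes can require a squared logarithm of the accuracy (Alon, Hanneke, Moran, and Waknine (2026)). We instead approximate a function by a randomized predictor which is occasionally corrected.

4. This predictor has several sources. Alon, Hanneke, Holzman, and Moran (2021) predict by halving the number of shattered sets. Counting shattered sets together with their levels goes back to Alon, Ben-David, Cesa-Bianchi, and Haussler (1997). Randomized sequential covers were used to remove logarithms by Alon, Ben-Eliezer, Dagan, Moran, Naor, and Yogev (2021) and by Block, Dagan, and Rakhlin (2021). Chaining with relative entropy appears in Audibert and Bousquet (2007). The step added here is the weighted count in proposition 3.1. It works at all scales at once and needs only the ordinary uniform entropy.

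## 2. Examples

**Example 1.** (Independent observations). Take $\mu_i=P_i$ and $h_i=1$, so that $R=0$. For iid sampling from $P\in\mathbf P$, condition (iv) holds with $K=\mathrm{Cov}_P$, and (ii) says that $F$ is uniformly square integrable over $\mathbf P$. Then (5) and (6) give theorem 1.3 of Sheehy and Wellner (1988), under exactly their hypotheses.

**Example 2.** (Switching within a family). Let $J<\infty$, and let $\mathbf P$ be dominated by a probability measure $\mu$ with $\mu F^2<\infty$. Suppose that for some $\delta>0$
$$\sup_{P\in\mathbf P}P\Big[F^2\Big(1+\log_+\frac{dP}{d\mu}\Big)^{1+\delta}\Big]<\infty .$$
Markov's inequality gives (iii). Splitting according to whether $dP/d\mu$ exceeds a large constant gives (ii). Hence (3) and (4) hold uniformly over all measurable rules which choose $P_i\in\mathbf P$ after seeing the past. The approximation (6) holds over any collection of these rules satisfying (iv).

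**Example 3.** (Long memory). Let $(X_i)$ be an ergodic stationary Gaussian sequence with marginal law $\mu=N(0,1)$ and one-step prediction variance $\sigma^2>0$. Then $\iota_1\le\log(1/\sigma)+X_1^2/2$. Corollary 1.1 applies to every permissible class with a constant envelope and $J<\infty$, however slowly the correlations decay.

**Example 4.** (Searches). This is a form of the familiar binary search adversary; compare Haghtalab, Roughgarden, and Shetty (2021).

Start from a bounded open interval. In a *round of length $m$*, let $\alpha<\beta$ be the trisection points of the current interval, and draw $m$ independent observations uniformly from $\{\alpha,\beta\}$. Let $S$ be the number of $\alpha$'s minus $m/2$. The next interval is the open middle third if $S>0$, and the open right third otherwise. A *search* is a finite succession of rounds with prescribed lengths.

If $\theta$ lies in the final interval, each round contributes exactly $S^+$ to $M(1_{(-\infty,\theta]})$. These contributions are independent, with
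$$ES^+\ge c\sqrt m,\qquad \mathrm{Var}\,S^+\le m/4.$$
At most $2^{d+1}$ points can occur in the first $d$ rounds.

Take $d$ rounds of length $m$, put $n=dm$, and let $\mu$ be uniform on the possible points. Then $h_i\le2^d$ and $E\|M_n\|_{\mathbf F}\ge c(nd)^{1/2}$, which matches (2).

## 3. Proofs for section 1

We first reduce theorem 1.1 to a statement about finite sets.

**Definition 3.1.** An *adaptive selection* from a finite set $\Lambda$ is a random sequence $(a_i,\epsilon_i)_{i\le n}$, with $a_i\in\Lambda\cup\{*\}$, such that

- no element of $\Lambda$ occurs twice;
- $\epsilon_i$ is uniform on $\{-1,1\}$ given $a_1,\epsilon_1,\dots,a_{i-1},\epsilon_{i-1},a_i$.

Terms with $a_i=*$ are always interpreted as zero.

**Lemma 3.1.** *Let $\kappa$ be a positive integer. Suppose that $h_i\le\kappa$ on $D_i$ and $\mu_iF^2<\infty$, and put $\Lambda=\{1,\dots,n\}\times\{1,\dots,\kappa\}$. There are independent variables $(x_a)_{a\in\Lambda}$ with $x_{(i,l)}\sim\mu_i$, and a sequence $(a_i,\epsilon_i)$ which is an adaptive selection conditionally on $(x_a)$, such that*
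$$E\,F^2(x_{a_i})=\tfrac12E\,(F^21_{D_i})(X_i).$$
*Moreover, for every permissible class $\mathbf H$ with envelope $2F$,*
$$E\max_{m\le n}\|M^D_m\|_{\mathbf H}\le4E\max_{m\le n}\sup_{\phi\in\mathbf H}\Big|\sum_{i\le m}\epsilon_i\phi(x_{a_i})\Big|.$$

**Proof.** Adjoin variables $X_i'$ which, given the original space, are independent with laws $P_i$. Adjoin also independent fair signs $\epsilon_i$ and fair coins $\eta_i\in\{0,1\}$. Let $(Y_i,Y_i')$ equal $(X_i,X_i')$ if $\epsilon_i=1$, and $(X_i',X_i)$ otherwise. Then
$$\delta_{X_i}-\delta_{X_i'}=\epsilon_i(\delta_{Y_i}-\delta_{Y_i'}).$$
Given the enlarged past, $Y_i,\epsilon_i,\eta_i$ are independent and $Y_i\sim P_i$. Jensen's inequality for the $X_i'$, the triangle inequality, and Jensen's inequality for the $\eta_i$ give
$$E\max_m\|M_m^D\|_{\mathbf H}\le4E\max_m\sup_{\phi}\Big|\sum_{i\le m}\epsilon_i\eta_i(\phi1_{D_i})(Y_i)\Big|.\tag{a}$$
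Put $O_i=Y_i$ if $\eta_i=1$ and $Y_i\in D_i$, and $O_i=*$ otherwise.

Fix the past, and set $p=h_i1_{D_i}/\kappa\le1$ and $\bar p=\mu_ip\le1/\kappa$. Consider the following experiment. Draw a list of $\kappa$ independent points from $\mu_i$ and inspect them in order. If nothing has yet been accepted, accept the $l$-th point $x$ with probability
$$p(x)/\{2-(l-1)\bar p\}\le1.$$
By induction, the $l$-th point is reached with probability $1-(l-1)\bar p/2$. It is therefore accepted and lies in $dx$ with probability $p(x)\mu_i(dx)/2$. Summing over $l$, the accepted point has subprobability law $\frac121_{D_i}P_i$. Thus the outcome, taken to be $*$ if nothing is accepted, has the conditional law of $O_i$.

The conditional law of the list given the outcome is explicit. Given an accepted point, its position is uniform, the earlier entries are independent with their laws conditional on rejection, and the later entries are independent with law $\mu_i$. Given $*$, all entries have their laws conditional on rejection.

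Use these kernels, independently for different $i$, to adjoin to $O_i$ a list $(x_{(i,l)})_{l\le\kappa}$ and an index $a_i$. Then $x_{a_i}=O_i$, with $a_i=*$ when $O_i=*$.

Let $\mathcal H_i$ be generated by $\mathcal B_i$ and all variables adjoined at steps $1,\dots,i$. The kernels used at these steps do not involve the future. Hence, given $\mathcal H_{i-1}$, the $i$-th list has law $\mu_i^\kappa$, and $\epsilon_i$ is fair and independent of this list and of $a_i$.

It follows that the lists are independent, and that the lists after the $i$-th are jointly independent of $\mathcal H_i$. Conditioning on all the lists therefore leaves $\epsilon_i$ fair given $a_1,\epsilon_1,\dots,a_i$. The assertions now follow from (a) and the law of $O_i$. $\square$

We next describe a way of locating a number in $[-1,1]$. For $j\ge0$ let $u_j=2^{-1-\lfloor j/2\rfloor}$. A *$j$-interval* is a closed interval $[\alpha,\beta]$ with endpoints in $u_j\mathbb Z$, of length $4u_j$ if $j$ is even and $3u_j$ if $j$ is odd. Its two *ends* are $[\alpha,\alpha+u_j)$ and $(\beta-u_j,\beta]$. The following facts are immediate.

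- $[-1,1]$ is a $0$-interval.
- Deleting either end of a $j$-interval leaves a $(j+1)$-interval.
- Points in opposite ends are more than $u_j$ apart.
- A $j$-interval has length at most $3\cdot2^{-j/2}$.

Call a nonempty set $T\subset[-1,1]^\Lambda$ *$H$-bounded* if, for every nonempty $S\subset\Lambda$ and every $\delta>0$, at most $e^{H(\delta)}$ elements of $T$ can be at mutual distances greater than $\delta$ in the seminorm
$$\|t\|_S=\Big(|S|^{-1}\sum_{a\in S}t_a^2\Big)^{1/2}.$$

A *$j$-configuration* is a set $S\subset\Lambda$, its support, together with a $j$-interval for each $a\in S$. A set $T'\subset T$ *shatters* it if, for every choice of one end of each interval, some $t\in T'$ has all its coordinates $t_a$, $a\in S$, in the chosen ends. Every nonempty $T'$ shatters the empty configuration. Put $H_j=1+H(u_j/2)$.

**Lemma 3.2.** *If $T$ is $H$-bounded, every $j$-configuration shattered by $T$ has $|S|\le8H_j$. At most $C^{|S|}e^{H_j}$ of them have a given support $S$.*

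**Proof.** Let $s=|S|\ge1$. By Hoeffding's inequality and greedy selection, $\{0,1\}^s$ contains at least $e^{s/8}$ points at mutual Hamming distances greater than $s/4$. The corresponding elements of $T$ are more than $u_j/2$ apart in $\|\cdot\|_S$. This proves the first assertion.

For the second, cover $T$ by at most $e^{H_j}$ balls of $\|\cdot\|_S$-radius $u_j$. A shattered configuration is determined by its vector of left endpoints. This vector lies in $u_j\mathbb Z^S$ and within $5u_j$ of one of the centers. By comparison of volumes, a Euclidean ball of radius $5\sqrt s$ contains at most $C^s$ points of $\mathbb Z^s$. $\square$

**Proposition 3.1.** *Let $T$ be $H$-bounded with $J<\infty$, let $w_a\ge0$ for $a\in\Lambda$, and let $(a_i,\epsilon_i)$ be an adaptive selection. Put $V=E\sum_iw_{a_i}^2$ and $W=\sum_{a\in\Lambda}w_a^2$. Then*
$$E\max_{m\le n}\sup_{t\in T}\Big|\sum_{i\le m}\epsilon_iw_{a_i}t_{a_i}\Big|\le C\,J\,\psi(V,W)^{1/2}.$$

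**Proof.** Assume $V>0$, and put $\lambda=\log(e+W/V)\ge1$. In steps 1–4 we fix $k\ge1$ and construct approximations of accuracy about $2^{-k/2}$. Set
$$L_k=\lambda\sum_{j<k}(k-j)^4H_j,\qquad \rho=\frac{L_k}V,\qquad q_j(a)=\min\{1,\ 4^{k-j}\rho w_a^2\}\quad(0\le j<k).$$

*Step 1: a weighted count.* For $T'\subset T$ and $U\subset\Lambda$ let
$$\Phi_j(T',U)=\sum\ \prod_{a\in S}q_j(a),$$
where the sum runs over the $j$-configurations shattered by $T'$ with support $S\subset U$. This quantity increases with $T'$ and $U$, and is at least $1$ when $T'$ is nonempty. Write $\Phi_j^0=\Phi_j(T,\Lambda)$.

With $d=8H_j$ and $z=C4^{k-j}\rho W$, lemma 3.2 gives
$$\Phi_j^0\le e^{H_j}\sum_{s\le d}\frac{z^s}{s!}\le e^{H_j+d}(1+z/d)^d .$$
Since $\rho W=L_kW/V$ and $\log(1+x)\le\sqrt x$, it follows that
$$\log\Phi_j^0\le C\{(k-j)\lambda H_j+(H_jL_k)^{1/2}\}.$$
By the Cauchy–Schwarz inequality, $\sum_{j<k}(k-j)H_j^{1/2}\le CL_k^{1/2}$. Therefore
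$$\sum_{j<k}(k-j)\log\Phi_j^0\le CL_k.\tag{a}$$

*Step 2: the predictor.* The predictor keeps sets $T'$ and $U$, initially $T$ and $\Lambda$. It does nothing when $a_i=*$. When $a_i=a\in\Lambda$, it first removes $a$ from $U$.

It then constructs nested intervals, starting from $I_0=[-1,1]$. For $j<k$, let $E_j$ be the end $E$ of $I_j$ for which
$$\Phi_j(\{t\in T':t_a\in E\},U)$$
is smaller, taking the left end in case of a tie. Put $I_{j+1}=I_j\setminus E_j$. Thus $E_0,\dots,E_{k-1},I_k$ partition $[-1,1]$.

Finally it reads a message and produces an output $\hat t_i^{\,k}$.

- On the *null message*, it outputs the midpoint of $I_k$ and leaves $T'$ unchanged.
- On the message $(j,r)$, where $0\le j<k$ and $1\le r\le2^{k-j}$, it outputs the midpoint of the $r$-th of $2^{k-j}$ equal parts of $E_j$. It then replaces $T'$ by $\{t\in T':t_a\in E_j\}$.

Given the path $(a_i,\epsilon_i)_{i\le n}$, we use two rules for generating messages.

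The *blind rule* sends $(j,r)$ with probability $16^{-(k-j)}q_j(a)$, and otherwise sends the null message. The total probability of a non-null message is
$$\sum_{j<k}8^{-(k-j)}q_j(a)\le\min\{1/7,\ \rho w_a^2\}.\tag{b}$$

The *informed rule* has a target $t^*\in T$, which may depend on the entire path. Say that a step has *type $j$* if $t^*_a\in E_j$. At such a step the rule sends, with probability $q_j(a)$, the message $(j,r)$ naming the part which contains $t_a^*$. In all other cases it sends the null message. Under this rule $t^*$ always remains in $T'$.

Write $E'$ for expectation over informed messages, with the path fixed.

*Step 3: the informed rule makes few errors.* Consider a step of type $j$, and write $q=q_j(a)$. Let $\varphi=\Phi_j(T',U)$, computed after $a$ has been removed from $U$ and before the message is read.

The two ends of $I_j$ determine two subsets of $T'$. Let $\beta\varphi$, with $0\le\beta\le1$, be the total weight of the configurations with support in $U$ which are shattered by both subsets.

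The counts of the two subsets sum to at most $(1+\beta)\varphi$. Hence a non-null message leaves $\Phi_j$ at most $(1+\beta)\varphi/2$.

On the other hand, if a configuration is shattered by both subsets, then adding $(a,I_j)$ to it gives a configuration shattered by $T'$. So before the removal of $a$ the count was at least $(1+q\beta)\varphi$.

The conditional expected decrease of $\log\Phi_j$ during this step is therefore at least
$$\log(1+q\beta)+q\log\frac2{1+\beta}\ \ge\ q\log2,$$
because $\log(1+q\beta)\ge q\log(1+\beta)$. Since $\log\Phi_j$ never increases and remains nonnegative,
$$E'\sum_{i\text{ of type }j}q_j(a_i)\le\frac{\log\Phi_j^0}{\log2}.\tag{c}$$

*Step 4: accuracy and relative entropy.* The squared error $(t^*_{a_i}-\hat t_i^{\,k})^2$ is at most $C2^{-k}$, unless the step has some type $j$ and the message is null. In that case both numbers lie in $I_j$, so the squared error is at most $C2^{-j}$. Also
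$$w_a^2\{1-q_j(a)\}\le q_j(a)/(4^{k-j}\rho).$$
Thus (c) and (a) give
$$E'\sum_iw_{a_i}^2(t^*_{a_i}-\hat t_i^{\,k})^2\le C2^{-k}\sum_iw_{a_i}^2+\frac C\rho\sum_{j<k}2^{-j}4^{j-k}\log\Phi_j^0\le C2^{-k}\Big(\sum_iw_{a_i}^2+V\Big).\tag{d}$$

Next compare the two rules at one step, given the earlier messages. By (b), the blind rule sends the null message with probability at least $\exp(-2\rho w_a^2)$. So the relative entropy of the informed message with respect to the blind one is at most $2\rho w_a^2$, plus $q_j(a)(k-j)\log16$ if the step has type $j$.

By the chain rule, (c), and (a), the relative entropy of the whole message sequence is at most $CL_k+2\rho\sum_iw_{a_i}^2$. Averaging over paths gives
$$\text{mean relative entropy}\ \le CL_k.\tag{e}$$

*Step 5: chaining.* Put $\hat t^{\,0}_i=0$ and $L_0=0$, with no messages. The final bounds in (d) and (e) then hold for $k=0$ too. Let $t^*$ be any $T$-valued function of the path.

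For $k\ge0$, run predictors $k$ and $k+1$ with conditionally independent messages. Let $\mathbb B$ and $\mathbb I$ be the joint laws of the path and the messages under the blind and the informed rules. The path has the same law under both, so (e) gives
$$\mathrm{KL}(\mathbb I\,\|\,\mathbb B)\le CL_{k+1}.$$
Put
$$d_i=w_{a_i}(\hat t_i^{\,k+1}-\hat t_i^{\,k}),\qquad N_k=\max_{m\le n}\Big|\sum_{i\le m}\epsilon_id_i\Big|.$$
By (d), $E_{\mathbb I}\sum_id_i^2\le C2^{-k}V$.

Under $\mathbb B$, the messages up to time $i$ use only $a_1,\dots,a_i$ and independent randomness. Hence $\epsilon_i$ is fair given the past, $a_i$, and $d_i$. For $\theta>0$, the processes
$$\exp\Big(\pm\theta\sum_{i\le m}\epsilon_id_i-\frac{\theta^2}2\sum_{i\le m}d_i^2\Big)$$
are therefore supermartingales. Each has a maximum exceeding $x$ with probability at most $1/x$, so the square root of each maximum has mean at most $2$. Consequently
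$$E_{\mathbb B}\exp\Big(\frac\theta2N_k-\frac{\theta^2}4\sum_{i\le n}d_i^2\Big)\le4 .$$
Apply the inequality $E_{\mathbb I}Y\le\mathrm{KL}(\mathbb I\,\|\,\mathbb B)+\log E_{\mathbb B}e^Y$, note that $L_{k+1}\ge1$, and optimize in $\theta$. This gives
$$E_{\mathbb I}N_k\le C(2^{-k}VL_{k+1})^{1/2}.$$

By (d) and the Cauchy–Schwarz inequality, $E\sum_iw_{a_i}|t^*_{a_i}-\hat t_i^{\,k}|\to0$ under the informed rules as $k\to\infty$. Running all the informed predictors together and telescoping, we obtain
$$E\max_m\Big|\sum_{i\le m}\epsilon_iw_{a_i}t^*_{a_i}\Big|\le C(\lambda V)^{1/2}\sum_{j\ge0}\sum_{k>j}2^{-k/2}(k-j)^2H_j^{1/2}\le CJ(\lambda V)^{1/2}.$$
There are finitely many paths. Choosing $t^*$ to nearly attain the supremum on each of them completes the proof. $\square$

**Proof of theorem 1.1.** At the cost of a constant, we may take $\kappa$ to be an integer. Apply lemma 3.1 and condition on $(x_a)$. Put $w_a=F(x_a)$ and
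$$T=\{(f(x_a)/F(x_a))_{a\in\Lambda}:f\in\mathbf F\},\qquad 0/0=0.$$
This set is $H$-bounded. Indeed, for given $S$, apply definition 1.1 with $Q$ proportional to $\sum F(x_a)^{-2}\delta_{x_a}$, summed over the $a\in S$ with $F(x_a)>0$.

Proposition 3.1 therefore applies conditionally. Its two parameters have means $V/2$ and $W$. Since $\psi^{1/2}$ is concave and nondecreasing, Jensen's inequality gives (1). $\square$

**Proof of theorem 1.2.** By (ii), there is a $b\ge1$ which bounds both $\bar\mu_nF^2$ and $n^{-1}\sum_{i\le n}EF^2(X_i)$ for all $n$ and all models. For $l\ge0$, let
$$D_i^{(l)}=\{4^l<\log h_i\le4^{l+1}\}.$$
Apply theorem 1.1 with $\kappa=\exp(4^{l+1})$, using $V\le n\{R(2^l)+16^{-l}\}$ and $W\le n\kappa b$. This gives
$$n^{-1/2}E\max_{m\le n}\|M_m^{D^{(l)}}\|_{\mathbf F}\le C_bJ\{2^lR(2^l)^{1/2}+2^{-l}\}.\tag{a}$$
The right side is summable in $l$ by (iii). The sets $\{\log h_i\le1\}$ contribute at most $CJ\sqrt b$. This proves (3).

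Let $\varepsilon>0$. By (a), there is an $l_0$ such that the sets $\{\log h_i>4^{l_0}\}$ contribute at most $\varepsilon$ to (4). Put $\kappa=\lceil\exp4^{l_0}\rceil$. Since $\psi(v,\kappa b)\to0$ as $v\to0$, theorem 1.1 and (ii) give a $B$ such that the sets $\{\log h_i\le4^{l_0},\ F>B\}$ also contribute at most $\varepsilon$.

It remains to treat $D_i=\{\log h_i\le4^{l_0}\}$ and the class
$$\mathbf H=\{(f-g)1\{F\le B\}:\ f,g\in\mathbf F,\ \bar\mu_n(f-g)^2<\delta^2\}.$$
Apply lemma 3.1. Put $\tilde\epsilon_{a_i}=\epsilon_i$ for the selected indices, and give fresh fair signs to the others.

Given $(x_a)$, each of these signs is fair when it is revealed, so the $\tilde\epsilon_a$ are independent and fair. Moreover, $\sum_{i\le m}\epsilon_i\phi(x_{a_i})$ is the conditional expectation of $\sum_{a\in\Lambda}\tilde\epsilon_a\phi(x_a)$ given $(x_a)$ and the first $m$ steps.

In the empirical $L_2$ distance of $(x_a)$, the class $\mathbf H$ can be covered by $\exp\{2H(u/2B)\}$ balls of radius $u$. Doob's inequality and the entropy bound for Rademacher processes (van der Vaart and Wellner (1996), section 2.2) therefore give
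$$n^{-1/2}E\max_{m\le n}\|M^D_m\|_{\mathbf H}\le C\sqrt\kappa\,E\,\omega(\hat\sigma),\tag{b}$$
where
$$\omega(\sigma)=\int_0^\sigma\{1+H(u/2B)\}^{1/2}du,\qquad \hat\sigma^2=\sup_{\phi\in\mathbf H}\frac1{n\kappa}\sum_{a\in\Lambda}\phi^2(x_a).$$

The $x_a$ are independent with average law $\bar\mu_n$, and $|\phi|\le2B$. Symmetrization, the contraction inequality (Ledoux and Talagrand (1991), theorem 4.12), and the same entropy bound yield
$$E\hat\sigma^2\le\delta^2+CB\,\omega(2B)(n\kappa)^{-1/2}.$$
Since $\hat\sigma\le2B$ and $\omega(0+)=0$, the right side of (b) tends to zero uniformly as $n\to\infty$ and then $\delta\to0$. This proves (4). $\square$

The proof of theorem 1.3 uses blocking in the manner of Dudley and Philipp (1983), together with the following result.

**Theorem 3.1.** (Berkes and Philipp, 1979, theorem 1). *Let $\xi_r\in R^{d_r}$ be adapted to a filtration $(\mathcal G_r)$, and let $\gamma_r$ be a law on $R^{d_r}$ with characteristic function $\hat\gamma_r$. Suppose that $T_r\ge10^8d_r$, that $\gamma_r(|x|>T_r/4)\le\delta_r$, and that*
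$$E\big|E(e^{i\langle u,\xi_r\rangle}\mid\mathcal G_{r-1})-\hat\gamma_r(u)\big|\le\lambda_r\qquad\text{for }|u|\le T_r .$$
*Then $(\xi_r)$ can be coupled with independent $Y_r\sim\gamma_r$ so that, apart from the first index, $\Pr(|\xi_r-Y_r|\ge\alpha_r)\le\alpha_r$, where*
$$\alpha_r=16d_rT_r^{-1}\log T_r+4\lambda_r^{1/2}T_r^{d_r}+\delta_r.$$

**Proof of theorem 1.3.** Keep $b$ as above. By (iv), $K$ is positive semidefinite, $K(f,f)\le b$, and
$$\tau^2(f,g)\le\liminf_n\frac1n\sum_{i\le n}E(f-g)^2(X_i).$$
Hence at most $e^{H(\delta)}$ functions can be at mutual $\tau$-distances greater than $\delta\sqrt b$. Dudley's entropy theorem now gives a Gaussian process with covariance $K$, with bounded and uniformly $\tau$-continuous paths, satisfying (5). Its path space is a separable Banach space.

Consider the block $n<i\le2n$, where $n=2^r$, and fix $\varepsilon>0$.

Partition $\mathbf F$ into at most $N$ cells of diameter less than $\delta$ for both $\tau$ and $L_2(\bar\mu_{2n})$. The number $N=N(\delta)$ does not depend on $n$ or on the model. Choose representatives $f_1,\dots,f_N$, with repetitions if necessary.

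By (4), (5), and Lévy's inequality, we can choose $\delta$ with the following property, uniformly for large $r$. Outside an event of probability $\varepsilon$, replacing every $f$ by its representative changes the partial sums within the block by at most $\varepsilon\sqrt n$. This holds for the martingale and for the Gaussian sums.

Now consider the $R^N$-valued process
$$\zeta_r(t)=n^{-1/2}\big((M_{n+\lfloor nt\rfloor}-M_n)(f_a)\big)_{a\le N},\qquad0\le t\le1.$$
Take any sequence of models and representatives with $r\to\infty$. Along a subsequence, the matrices $(K(f_a,f_{a'}))$ converge to some $K_0$. By (iv), the predictable covariation of $\zeta_r$ at time $t$ converges in probability to $tK_0$. Lindeberg's condition follows from (ii), because $\phi_i=f(X_i)-P_if$ satisfies
$$E\phi_i^21\{|\phi_i|>4B\}\le4E\,F^2(X_i)1\{F(X_i)>B\}.$$
Under these two conditions, the martingale functional central limit theorem (Jacod and Shiryaev (2003), VIII.3.33) shows that $\zeta_r$ converges weakly to Brownian motion with covariance $K_0$.

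The same conclusion holds after conditioning on events of $\mathcal B_n$ whose probabilities stay away from zero. Such conditioning preserves the martingale property, the predictable covariations, and convergence in probability.

Since the sequence was arbitrary, we obtain two statements which are uniform over models.

(a) There is an integer $\nu$ such that, for large $r$, the largest oscillation of $\zeta_r$ on intervals of length $1/\nu$ exceeds $\varepsilon$ with probability at most $\varepsilon$. The same holds for the corresponding Gaussian sums.

(b) Let $\xi_r=(\zeta_r(l/\nu))_{l\le\nu}$, and let $\gamma_r$ be the law of its Gaussian counterpart. Then, for every $T$,
$$\sup_{|u|\le T}E\big|E(e^{i\langle u,\xi_r\rangle}\mid\mathcal B_n)-\hat\gamma_r(u)\big|\to0 .$$

For (b) we used the inequality $E|E(Y\mid\mathcal B_n)|\le4\sup_{\Gamma\in\mathcal B_n}|EY1_\Gamma|$ for complex $Y$.

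The laws $\gamma_r$ have dimension $N\nu$ and bounded variances. Choosing first $T$ and then $r$ large therefore makes the number $\alpha_r$ of theorem 3.1 at most $\varepsilon$.

All thresholds for $r$ depend only on $\varepsilon$ and $\mathcal M$. We may thus let $\varepsilon=\varepsilon_r$ tend to zero slowly enough that all the preceding estimates hold for large $r$. The finitely many initial blocks are treated arbitrarily.

Apply theorem 3.1 with $\mathcal G_r=\mathcal B_{2^{r+1}}$. Independently for each $r$, draw the Gaussian block $(Z_i)_{2^r<i\le2^{r+1}}$ from its conditional law given $Y_r$, and draw $Z_1$ independently. The resulting $Z_i$ are iid. Both $(\xi_r)$ and $(Z_i)$ take values in Polish spaces, so $(Z_i)$ can be realized as a function of $(\xi_r)$ and a uniform variable. This defines it on $\Omega\times[0,1]$.

The three approximations above show that
$$\Delta_r=2^{-r/2}\max_{2^r<m\le2^{r+1}}\Big\|\sum_{2^r<i\le m}(\delta_{X_i}-P_i-Z_i)\Big\|_{\mathbf F}$$
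tends to zero in outer probability, uniformly over $\mathcal M$. For $2^r<n\le2^{r+1}$ and fixed $s\le r$, the normalized maximum in (6) is at most
$$\sum_{r'=r-s}^r\Delta_{r'}+2^{-r/2}\max_{m\le2^{r-s}}\Big(\|M_m\|_{\mathbf F}+\Big\|\sum_{i\le m}Z_i\Big\|_{\mathbf F}\Big).$$
By (3), (5), and Lévy's inequality, the last term has mean $O(2^{-s/2})$, uniformly. Letting $r\to\infty$ and then $s\to\infty$ proves (6). $\square$

**Proof of corollary 1.1.** Condition (ii) is immediate. Markov's inequality gives $R(s)=O((1+s^2)^{-1-\delta})$, and hence (iii).

For fixed $f,g$, the convergence in (iv) follows from the $L_1$ ergodic theorem. Let $P$ be the law of $X_1$. The class $\mathbf F$ is totally bounded in $L_2(P)$, and
$$E|\mathrm{Cov}_{P_i}(f,g)-\mathrm{Cov}_{P_i}(f',g')|\le\|F\|_{L_2(P)}\big(\|f-f'\|_{L_2(P)}+\|g-g'\|_{L_2(P)}\big).$$
So the convergence is uniform in $f$ and $g$, and theorem 1.3 applies. $\square$

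**Proof of theorem 1.4.** For $j\ge1$ put
$$G_j=\min\{2^{-j},\ G(2^{j+2})\},\qquad p_j=G_j-G_{j+1}.$$
Then $p_j\ge0$ and $\sum_jp_j\le1/2$. Divergence of the integral gives $\sum_j(2^jG_j)^{1/2}=\infty$. Since $G_j^{1/2}\le\sum_{l\ge j}p_l^{1/2}$, we also have $\sum_j(2^jp_j)^{1/2}=\infty$.

Split $\{j:p_j>0\}$ into finite sets $\mathcal J_1,\mathcal J_2,\dots$ such that
$$\sum_{j\in\mathcal J_\ell}(2^jp_j)^{1/2}\ge\ell.\tag{a}$$
Choose integers $n_\ell\ge2^{\ell+1}$ so large that $m_j=\lfloor n_\ell p_j2^{-j}\rfloor\ge1$ for all $j\in\mathcal J_\ell$.

An *$\ell$-search* is a search as in example 4 which starts from the interval $(\ell,\ell+1)$. For each $j\in\mathcal J_\ell$, in increasing order, it performs $2^j$ rounds of length $m_j$. We call these the *$j$-rounds*.

Let $\nu$ give mass $1/n_\ell$ to $-\ell$ for each $\ell\ge1$, and its remaining mass to $0$. A *cycle* consists of one observation from $\nu$, followed by an $\ell$-search if that observation is $-\ell$. The mean length of a cycle is at most $1+\sum_jp_j\le3/2$.

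Let $(X_i)$ be the stationary version of a concatenation of independent cycles. This regenerative sequence is ergodic. The cycles begin exactly at the nonpositive observations, so the past determines the current state. Thus $P_i$ is either $\nu$ or the two-point law of the current round.

The $j$-rounds are among the first $2^{j+1}-2$ rounds of their search, so at most $2^{2^{j+1}}$ points can occur in them. Define $\mu$ by taking $\nu/2$, spreading mass $2^{-j-1}$ uniformly over these points for each $j$, and placing any remaining mass at $0$.

At the start of a cycle, $\iota_i\le\log2<1$. During a $j$-round,
$$\iota_i\le(2^{j+1}+j+1)\log2\le2^{j+2}.$$
The stationary probability of being in a $j$-round is at most $2^jm_j/n_\ell\le p_j$. For $y\ge1$, let $j_0$ be the least $j\ge1$ with $2^{j+2}>y$. Then
$$\Pr(\iota_1>y)\le\sum_{j\ge j_0}p_j=G_{j_0}\le G(y).$$
Conditions (i) and (ii) hold for half-lines, and (iv) holds as in the proof of corollary 1.1.

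Finally, let $\theta$ lie in the final interval of an $\ell$-search. During that search, $M(1_{(-\infty,\theta]})$ increases by a sum of independent variables $S^+$. By example 4 and (a), this sum has mean at least
$$c\sum_{j\in\mathcal J_\ell}2^jm_j^{1/2}\ \ge\ c\,\ell\,n_\ell^{1/2},$$
and variance at most $n_\ell$.

With probability at least $2/3$, a cycle begins at time $1$. Given this, the first $n_\ell$ cycles contain an $\ell$-search with probability at least $1-e^{-1}$. By the law of large numbers, they end by time $2n_\ell$ with probability tending to one. Chebyshev's inequality, applied to the first $\ell$-search, now gives
$$\liminf_{\ell\to\infty}\ \Pr\Big\{\max_{m\le2n_\ell}\|M_m\|_{\mathbf F}\ge c\,\ell\,n_\ell^{1/2}\Big\}>0 .$$
Hence $n^{-1/2}\max_{m\le n}\|M_m\|_{\mathbf F}$ is not bounded in probability. $\square$
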